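# Optimal Polynomial Time Learning of Tree Patterns with Internal Structured Variables from Membership Queries and One Positive Example

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a constant factor, how many membership queries are needed to learn an ordered tree pattern with internal structured variables from one positive example. The variables have distinct labels and any number of ports, and at least two edge labels are available. Let $m$ be the size of the target, $n$ the size of the example, and $\sigma$ the number of edge labels in the example, or 2 if that number is smaller. We give a deterministic polynomial time algorithm that asks $O(m\log\min\{\sigma,2n/m\})$ membership queries, and we prove a matching lower bound. The number of queries is always $O(n)$. Over a fixed finite alphabet it is $O(m)$, however large the example is. The algorithm of Matsumoto et al. (2003) for the same class uses up to $n^2+n$ membership queries and $n$ restricted subset queries.

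## 1 Introduction

HTML and XML documents can be viewed as ordered trees with labeled edges. A *term tree* describes the structure that such documents share. It is an ordered tree with variables, each of which connects a vertex to one or more consecutive children and may be replaced by a tree. We write $\mathcal{OTT}_\Lambda$ for the class of term trees with edge labels in $\Lambda$ and pairwise distinct variable labels. We assume $|\Lambda|\ge2$ throughout.

Matsumoto, Suzuki, Shoudai, Uchida and Miyahara [8] studied this class in Angluin's query model [1]. From a positive example of size $n$, their polynomial time algorithm identifies the target with at most $n^2+n$ membership queries and $n$ restricted subset queries. They also showed that $n^2+2n$ membership queries alone suffice when no child port of a variable is the parent port of another.

In this paper we learn the whole class in polynomial time from one positive example and

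$$O\bigl(m\log\min\{\sigma,\,2n/m\}\bigr)$$

membership queries (Theorem 1). Here $m\le n$ is the unknown size of the target, and $\sigma$ is the larger of 2 and the number of labels in the example. No subset query is used. The bound is $O(n)$ for every $\Lambda$, and $O(m)$ for every fixed finite $\Lambda$. It is optimal in all three parameters, even among algorithms with unlimited running time (Theorem 2).

The algorithm of [8] contracts one edge of the example at a time. A contraction can create a new match of the target, so edges that have been tested must be tested again. We instead locate the vertices of the target from the root downward by $O(m)$ searches in ordered lists, and implement each comparison by at most two membership queries. We then show that the outcomes of these searches have a short description made of pieces of $O(\log n)$ bits. All possible pieces can be enumerated in polynomial time, and they are used to guide the searches.

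Among related works, Matsumoto and Shoudai [7] learned term trees with height-bounded variables from membership queries and one positive example. Uchida et al. [12] studied query learning of ordered tree languages defined by primitive formal systems. Bounds of $O(n)$ membership queries were obtained for regular string patterns by Matsumoto et al. [9], and for a class of unordered tree patterns by Ishinada et al. [6]. We know of no published subquadratic bound for $\mathcal{OTT}_\Lambda$. For unions of first order terms, Arimura et al. [2] replaced restricted subset queries by membership queries under a condition on the alphabet.

We borrow several ideas. Recognizing a variable by changing a label comes from [8], and polynomial time matching of term trees is due to Suzuki et al. (see [11]). Lemma 7 combines weighted binary search [4] with prediction by a mixture of descriptions [10], in a form close to prediction with switching experts [5]. Cutting a tree into parts small enough to be enumerated is a standard device in data structures [3].

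Sections 2 and 3 define term trees and the learning model. Section 4 gives the algorithm and proves it correct. Section 5 proves the upper and lower bounds on the number of queries.

## 2 Preliminaries

Trees are rooted and ordered. Logarithms have base 2.

**Definition 1** ([8]) A *variable* of a tree is a list $[u_0,u_1,\dots,u_\ell]$, $\ell\ge1$, in which the *child ports* $u_1,\dots,u_\ell$ are consecutive children of the *parent port* $u_0$. A *term tree* consists of a tree and a set of variables with disjoint sets of child ports. Each variable takes the place of the edges from its parent port to its child ports. The remaining edges have labels in $\Lambda$. The *size* $|t|$ is the number of vertices. A term tree without variables is *ground*.

To substitute for $[u_0,\dots,u_\ell]$, take a ground term tree with at least two vertices. Identify its root with $u_0$, and identify $\ell$ of its leaves, from left to right, with $u_1,\dots,u_\ell$. The children of its root take the position of the variable among the children of $u_0$. Different variables are replaced independently, since their labels are distinct. The *language* $L_\Lambda(t)$ consists of the trees obtained by replacing all variables of $t$.

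A *forest* is a finite sequence of *branches* $a(F)$, where $a\in\Lambda$ and $F$ is a forest. The empty forest is $\varepsilon$, and juxtaposition denotes concatenation. We identify a ground term tree with the forest below its root. The other vertices are the *nodes* of the forest, and $\|F\|$ is their number. The label of a node is the label of the edge above it. The highest node of a branch is its *top*.

We write $F|w$ for the forest below a node $w$. The forests $F|w$ are the *proper subforests* of $F$, and $F$ itself also counts as a subforest. Nodes are compared in preorder. A node $w$ is *left of* $w'$ if $w<w'$ and $w$ is not an ancestor of $w'$.

Fix a term tree $t_*$. A vertex other than the root is a *port* if it is a child port of a variable, and is *fixed* otherwise. A fixed vertex has the label of the edge above it. For a vertex $v$, we use the following notation.

- $t_v$ is the term tree formed by $v$ and its descendants.
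- $L_v$ is the language of $t_v$, regarded as a set of forests.
- $O_v$ is the set of forests that have a subforest in $L_v$.
- A forest is *tight* for $v$ if it is in $L_v$ and none of its proper subforests is.

**Definition 2** Let $c_1,\dots,c_d$ be the children of $v$, and let $F$ have $e$ branches. Let $\beta(w)\in\{1,\dots,e\}$ be the number of the branch containing $w$. We add dummy fixed children $c_0,c_{d+1}$ and set $\beta(w_0)=0$ and $\beta(w_{d+1})=e+1$. Every node counts as being right of $w_0$. A *placement* for $v$ in $F$ is a sequence of nodes $w_1,\dots,w_d$ with the following properties.

- **(P1)** For $1\le i\le d$, we have $F|w_i\in L_{c_i}$. If $c_i$ is fixed, then $w_i$ is the top of a branch of $F$ and has the label of $c_i$.
- **(P2)** Let $0\le i\le d$. If $c_i,c_{i+1}$ are ports of one variable, then $w_i$ is left of $w_{i+1}$. If both are fixed, then $\beta(w_{i+1})=\beta(w_i)+1$. In all other cases $\beta(w_i)<\beta(w_{i+1})$.

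**Lemma 1** *A forest $F$ is in $L_v$ if and only if there is a placement for $v$ in $F$.*

*Proof.* The members of $L_v$ are concatenations with one factor for each edge or variable directly below $v$. An edge with label $a$ to a child $c$ contributes one branch $a(G)$ with $G\in L_c$. A variable with child ports $c_i,\dots,c_j$ contributes any forest that has nodes $w_i,\dots,w_j$, from left to right, with members of $L_{c_i},\dots,L_{c_j}$ below them. Such a factorization gives a placement.

Conversely, given a placement, assign to each edge or variable the interval of branches spanned by its nodes. By (P2) these intervals are disjoint, and every maximal interval of unassigned branches adjoins the interval of a variable. Add it to that variable's factor. ∎

Choosing placements recursively gives an *embedding* of $t_v$ in any tree of $L_v$. It is an injection that sends root to root and preserves ancestry, the relation "left of", and the labels of fixed vertices. Thus $\|F\|\ge|t_v|-1$ for $F\in L_v$. Also $O_v\subseteq O_c$ for every child $c$ of $v$. If $v$ is a leaf then $L_v=\{\varepsilon\}$, and otherwise $\varepsilon\notin L_v$.

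The *last placement* is the lexicographically greatest one. Condition (P2) involves only consecutive nodes. Hence, given the sets $\{w:F|w\in L_{c_i}\}$, dynamic programming decides in polynomial time whether a placement exists and finds the last one. Working upward from the leaves, we can decide membership in $L_v$ and $O_v$ in polynomial time when $t_v$ is known.

A branch $a(G)$ *fits* a fixed vertex $c$ if $c$ has label $a$ and $G\in L_c$. It *fits* a port $c$ if $G$ is tight for $c$.

**Lemma 2** *Let $0\le i\le j\le d$, and suppose that $T_l$ fits $c_l$ for $l\le i$ and for $l>j$. For any forest $R$, every placement for $v$ in $T_1\cdots T_i\,R\,T_{j+1}\cdots T_d$ puts $c_{i+1},\dots,c_j$ in $R$.*

*Proof.* We show by induction on $l\le i$ that $c_l$ is placed on the top of $T_l$ or in a later branch. It lies to the right of $c_{l-1}$, so it is not placed before $T_l$. It is not placed below the top of $T_l$, by (P1) if it is fixed and by tightness if it is a port. Thus the children after $c_i$ are placed after $T_i$. The same argument from the right completes the proof. ∎

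## 3 Learning model

The *target* is an unknown $t_*\in\mathcal{OTT}_\Lambda$, and we put $L_*=L_\Lambda(t_*)$. The learner knows two distinct labels of $\Lambda$ and receives one *positive example* $t\in L_*$. A *membership query* presents a ground term tree and is told whether that tree is in $L_*$. The learner *exactly identifies* $t_*$ if it halts with some $r\in\mathcal{OTT}_\Lambda$ such that $L_\Lambda(r)=L_*$.

We put $m=|t_*|$ and $n=|t|$, so $m\le n$. The learner is not told $m$. The case $n=1$ needs no query, so we assume $n\ge2$. Let $\Sigma$ be the set of labels in $t$, with a second label added if there is only one, and let $\sigma=|\Sigma|$. Then $2\le\sigma\le n$, and all edge labels of $t_*$ are in $\Sigma$.

A *search* is a task with a known ordered list of options, exactly one of which is correct. That option is the *outcome*. A *comparison* tells whether the outcome lies at or after a chosen option. A yes/no decision is a search with two options. Section 4 describes the learner in terms of searches, and Section 5 specifies which comparisons it makes.

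## 4 Learning using membership queries

We first find the last placement at one vertex $v$. Let $F\in L_v$ have $e$ branches and last placement $w_1,\dots,w_d$. Put $T_i=a_i(F|w_i)$, where $a_i$ is the label of $w_i$. Then $T_i$ fits $c_i$. Indeed, if $c_i$ were a port and $F|w_i$ were not tight, we could move $w_i$ down and obtain a later placement. Let $R_j$ consist of branches $j,\dots,e$ of $F$.

**Lemma 3** *Let $0\le i\le d$ and $K=T_1\cdots T_i$.*

*(a) $K\in L_v$ if and only if $i=d$.*

*In (b)–(e), let $i<d$ and $j_*=\beta(w_{i+1})$.*

*(b) Suppose that $c_i$ is fixed, which includes $i=0$. Let $p\le i$ be the greatest index of a port, or $0$ if there is none, and let $j=\beta(w_i)+1$. Let $b$ differ from the top label of the $(p+1)$-st branch of $KR_j$. Put $Z_1=b(\varepsilon)$, $Z_2=b(b(\varepsilon))$ and $N=\|F\|$. Then $c_{i+1}$ is a port if and only if both $KZ_1^NR_j$ and $KZ_2^NR_j$ are in $L_v$.*

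*(c) Suppose that $c_i$ or $c_{i+1}$ is a port, and let $\beta(w_i)<j\le e$. Then $j_*\ge j$ if and only if $KR_j\in L_v$.*

*(d) Suppose that $c_i$ is a port and $j_*>\beta(w_i)$. Let $T'$ be branch $j_*$ with its top label changed. Then $c_{i+1}$ is a port if and only if $KT'R_{j_*+1}\in L_v$.*

*(e) Suppose that $c_{i+1}$ is a port. Let $z$ be a node of branch $j_*$ to the right of $w_i$, and let $H_z$ be the forest induced by the nodes $w\ge z$ of that branch. Then $w_{i+1}\ge z$ if and only if $KH_zR_{j_*+1}\in L_v$.*

*(f) If $F$ is tight for $v$, then each forest tested in (a)–(e) is in $L_v$ if and only if it is in $O_v$.*

*Proof.* We identify the nodes of $R_j$, $T'$ and $H_z$ with the corresponding nodes of $F$. Suppose that $i=d$ in (a), that $c_{i+1}$ is a port in (b) or (d), that $j_*\ge j$ in (c), or that $w_{i+1}\ge z$ in (e). Then the tops of $K$, followed by $w_{i+1},\dots,w_d$, form a placement in the tested forest. For (d) and (e), note that all children placed in branch $j_*$ are ports of one variable.

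For the converses, let $w'_1,\dots,w'_d$ be a placement in a tested forest. By Lemma 2, the nodes $w'_{i+1},\dots,w'_d$ lie after $K$. This proves (a).

(b) Suppose that $c_{i+1}$ is fixed. Let $q\le d$ be greatest such that $c_{p+1},\dots,c_q$ are all fixed, so $q>i$. These children are placed on consecutive tops, and the label of $c_{p+1}$ is not $b$.

If $p=0$, then $w'_{p+1}$ is the first top. If $p>0$, then $w'_{p+1}$ lies after $T_p$ by Lemma 2, and its label keeps it out of the inserted branches. It is not in $R_j$ either, since $w_1,\dots,w_p,w'_{p+1},\dots,w'_d$ would then be a later placement in $F$.

In both cases the branch number of $w'_{p+1}$ is between $p+1$ and $i+1$. So that of $w'_q$ is between $q\ge i+1$ and $i+d\le i+N$, and $w'_q$ is the top of an inserted branch. Since $L_{c_q}$ cannot contain both $\varepsilon$ and $b(\varepsilon)$, at most one of the two forests is in $L_v$.

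(c) The sequence $w_1,\dots,w_i,w'_{i+1},\dots,w'_d$ is a placement in $F$. Hence $w_{i+1}\ge w'_{i+1}$, and so $j_*\ge j$.

(d) If $c_{i+1}$ is fixed, the changed label forces $w'_{i+1}$ into $R_{j_*+1}$. The sequence used in (c) is then a placement in $F$ later than the last one, a contradiction.

(e) Let $c_k$ be the last child port of the variable containing $c_{i+1}$. If $w'_k$ is in $R_{j_*+1}$, the sequence used in (c) is a placement in $F$. If $w'_k$ is in $H_z$, then

$$w_1,\dots,w_i,\;w'_{i+1},\dots,w'_k,\;w_{k+1},\dots,w_d$$

is a placement in $F$, because $\beta(w_{k+1})>\beta(w_k)\ge j_*$. In both cases (P2) holds at index $i$, since $w'_{i+1}$ is right of $w_i$ and lies in branch $j_*$ or later. Thus $w_{i+1}\ge w'_{i+1}\ge z$.

(f) Every proper subforest of a tested forest is a proper subforest of $F$, except possibly $\varepsilon$ and $b(\varepsilon)$ in (b). There $d\ge1$, so $\varepsilon\notin L_v$. If $b(\varepsilon)\in L_v$, then $d=1$ and $i=0$. In that case $c_1$ is a port by the choice of $b$, and both tested forests are in $L_v$. ∎

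Procedure *PLACE* in Fig. 1 applies these tests. It finds $d$, the last placement, and which children are ports.

```
Procedure PLACE(v, F);
begin
  i := 0;
  while i < d, as decided by (a), do begin
    if c_i is fixed then begin
      decide by (b) whether c_{i+1} is a port;
      if it is then search for j_* by (c) else j_* := β(w_i) + 1;
    end else begin
      search for j_* by (c);
      if j_* = β(w_i) then c_{i+1} is a port
      else decide by (d) whether c_{i+1} is a port;
    end;
    if c_{i+1} is a port then search for w_{i+1} by (e)
    else w_{i+1} := the top of branch j_*;
    i := i + 1;
  end;
  return (w_1, ..., w_i);
end
```

Figure 1: Procedure *PLACE*. The letters refer to Lemma 3.

We next implement the tests by membership queries. A vertex $v$ is *anchored* if the path from the root to $v$, including $v$, contains no port.

**Lemma 4** *Suppose that for every proper ancestor $u$ of $v$ we know a forest $F_u\in L_u$, tight unless $u$ is anchored, and the result of PLACE$(u,F_u)$. Then one membership query decides*

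1. *whether a given forest is in $L_v$, if $v$ is anchored;*
2. *whether a given forest is in $O_v$, if $v$ is a port;*
3. *whether a given finite set of forests meets $O_v$, if $v$ is fixed and not anchored.*

*The query is built in time polynomial in the total size of these data.*

*Proof.* Let $u$ be a proper ancestor of $v$, and let $T_1,\dots,T_d$ come from the last placement in $F_u$. For the child $c=c_i$ of $u$, put

$$E_c[X]=T_1\cdots T_{i-1}\,a_i(X)\,T_{i+1}\cdots T_d .$$

Lemmas 1 and 2 give

$$E_c[X]\in L_u\iff\begin{cases}X\in L_c&\text{if $c$ is fixed,}\\ X\in O_c&\text{if $c$ is a port.}\end{cases}\tag{1}$$

If $u$ is not anchored, we also have

$$E_c[X]\in O_u\implies X\in O_c.\tag{2}$$

Indeed, $F_u$ is tight, so no node of a branch $T_l$ with $l\ne i$ has a member of $L_u$ as the forest below it. Hence either $E_c[X]\in L_u$ and (1) applies, or $X\in O_u\subseteq O_c$.

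Define $C_{\rm root}[X]=X$ and $C_c[X]=C_u[E_c[X]]$. For anchored $v$, (1) shows that $C_v[X]\in L_*$ if and only if $X\in L_v$. This proves the first claim. For other $v$, induction with (1) and (2) gives

$$X\in L_v\implies C_v[X]\in L_*\implies X\in O_v.\tag{3}$$

If $v$ is a port, (1) also shows that $X\in O_v$ implies $C_v[X]\in L_*$. This proves the second claim.

For the third, let $u$ be the nearest ancestor of $v$ that is a port. Write $C_v[X]=C_u[E[X]]$, where $E$ is the composition of the maps $E_c$ along the path from $u$ to $v$. The child of $u$ on this path is fixed. Choose a label $b$ different from its label. Let $Y$ be the concatenation of the branches $b(E[X])$, where $X$ ranges over all subforests of members of the given set. We query $C_u[Y]$.

All tops of $Y$ have label $b$, so $Y\notin L_u$. Hence $Y\in O_u$ if and only if some $E[X]$ is in $O_u$. By the second claim applied to $u$, the answer is yes if and only if some $C_v[X]$ is in $L_*$. By (3), this happens exactly when the given set meets $O_v$. ∎

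The forest that *PLACE* assigns to a port is tight, but the forest assigned to a fixed vertex need not be. When necessary we replace it by a member of the following list.

**Definition 3** The list $\mathcal F_0(F)$ consists of the forests $F|w$, in decreasing order of $w$, followed by $F$.

For $B\ge1$, let $D$ range over the ground term trees with at most $B$ edges, labels in $\Sigma$, and one marked leaf. If $D$ has no edge, its root is marked. Let $D[G]$ result from attaching the forest $G$ below the marked leaf. The list $\mathcal F_B(F)$ consists of all $D[G]$ with $G$ a subforest of $F$, in order of increasing size, with ties broken by a fixed rule.

Each list contains $F$, and every proper subforest of a member occurs earlier in the list. So if $F\in L_v$, the first member in $O_v$ is tight for $v$ and is no larger than $F$. Replacing $F$ by this member is called a *jump* at $v$. For fixed $v$ that is not anchored, a jump is a search whose comparisons are supplied by Lemma 4(3), applied to initial segments of the list. The same lemma, applied to the proper subforests of $F$, decides whether $F$ is tight.

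```
Procedure VISIT_B(v, F);
begin
  if v is fixed and not anchored then begin
    decide whether F is tight for v;
    if it is not then F := the first member of 𝓕_B(F) in O_v;
  end;
  F_v := F;
  (w_1, ..., w_d) := PLACE(v, F_v);
  for i := 1 to d do VISIT_B(c_i, F_v|w_i);
end
```

Figure 2: Procedure *VISIT*.

Consider the run of $\mathit{VISIT}_B(\mathrm{root},t)$ in Fig. 2. By induction, each $F_v$ is in $L_v$, has fewer than $n$ nodes, and is tight unless $v$ is anchored. Lemmas 3 and 4 therefore implement every comparison by at most two membership queries. Each vertex needs at most two searches before *PLACE* and one to end its loop, and each round of the loop needs at most four. Thus the run has at most $7m$ searches.

The run finds the underlying tree of $t_*$, its ports, and the labels of its fixed vertices. The next lemma is the reason for allowing $B>0$.

**Lemma 5** *Let $B\ge1$, and suppose that a jump occurs at $v$. Let $c$ be a proper descendant of $v$ with $|t_c|>B$ and $|t_v|-|t_c|\le B$. If no jump occurs at a vertex strictly between $v$ and $c$, then none occurs at $c$.*

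*Proof.* Suppose that the jump replaces $F$ by $X=D[G]$. The call at $c$ receives $X|y$, where $y$ is the image of $c$ under an embedding of $t_v$ in $X$.

Let $D'$ be the underlying tree of $t_v$ with $c$ marked and its proper descendants removed. Give the edges above ports arbitrary labels in $\Sigma$. Then $D'$ has $k=|t_v|-|t_c|\le B$ edges, and the embedding shows that $\|X\|\ge k+\|X|y\|$.

Suppose that $X|y$ is not tight for $c$. Then $X|y'\in L_c$ for some proper descendant $y'$ of $y$. The forest $X'=D'[X|y']$ is in $L_v$ and is smaller than $X$. We show that it is in $\mathcal F_B(F)$, which contradicts the choice of $X$.

If $y'$ is the marked leaf of $D$ or a node of $G$, then $X|y'$ is a subforest of $F$, as required. If $y'$ is a proper ancestor of the marked leaf, then $X'=D''[G]$ for some $D''$, and $D''$ is smaller than $D$ because $X'$ is smaller than $X$. Any other $y'$ has only nodes of $D$ below it, so $\|X|y'\|<B$. This is impossible, since members of $L_c$ have at least $|t_c|-1\ge B$ nodes. ∎

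It remains to group the ports into variables.

**Lemma 6** *Given the underlying tree of $t_*$, its ports, and the labels of its fixed vertices, a term tree with language $L_*$ can be found in polynomial time with at most $m$ membership queries.*

*Proof.* Consider two consecutive children $c,c'$ of a vertex $g$ that are both ports. Call the pair *exceptional* if $g$ is a port and has no other child.

For an exceptional pair, the language does not depend on whether $c,c'$ share a variable. In either case $O_g$ is the set of forests $F$ with nodes $w$ left of $w'$ such that $F|w\in L_c$ and $F|w'\in L_{c'}$. For separate variables, this follows by taking the forest below the lowest common ancestor of $w$ and $w'$. Since $g$ is a port, replacing $L_g$ by $O_g$ in (P1) does not affect the existence of a placement for its parent. So we may give all exceptional pairs separate variables, changing one pair at a time.

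For any other pair, let $t_0$ be the underlying tree of $t_*$, with arbitrary labels on the edges above ports. Form $t_1$ from $t_0$ by inserting a new child $z$ of $g$ whose children are $c,c'$. If $g$ is fixed, give $z$ a label different from that of $g$. We claim that $t_1\in L_*$ if and only if $c,c'$ share a variable. One query for each pair then suffices.

If they share a variable, the identity map is an embedding. Conversely, let $\varphi$ embed $t_*$ in $t_1$. It is injective and preserves preorder and postorder. The number of vertices before $g$ in preorder is the same in $t_*$ and $t_1$, and so is the number after $g$ in postorder. Hence $\varphi(g)$ is $g$ or a descendant of $g$.

The subtree of $t_1$ at $g$ has $|t_g|+1$ vertices. So $\varphi(g)\ne g$ is possible only if $\varphi(g)$ is the only child of $g$ in $t_1$, namely $z$. Then $g$ is not the root, and it is not a port because the pair is not exceptional. It is not fixed either, by the label of $z$. Thus $\varphi(g)=g$.

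The other branches below $g$ have the least possible size, so they fit their vertices. By Lemma 2, both $c$ and $c'$ are placed in the branch with top $z$. By (P2), they share a variable. ∎

## 5 The number of membership queries

We use the two values $B=0$ and $B=B_*:=\lfloor\log n/\log\sigma\rfloor\ge1$. The list $\mathcal F_{B_*}(F)$ has at most $(B_*+1)^2(4\sigma)^{B_*}n\le(B_*+1)^2n^4$ members. So for both values, every list of options and every query is built in polynomial time.

The outcomes of the searches do not depend on which comparisons are used to find them. The state of the run can be computed from $t$ and the outcomes so far, without queries.

**Definition 4** A *decoder* is a polynomial time algorithm that receives $t$, a list of outcomes, and a binary string. It either fails or returns a nonempty list of further outcomes. Fix a decoder and a constant $\kappa$. A *description* of a run is a sequence of strings $\alpha_1,\dots,\alpha_r$, each of length at most $\kappa\log n$, whose successive decoding from the empty list produces the outcomes of the run. Its *length* is $\sum_j(|\alpha_j|+1)$.

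**Lemma 7** *Fix a decoder and $\kappa$. There is a deterministic polynomial time strategy that uses $O(s+\lambda)$ comparisons on any run that has $s$ searches and a description of length $\lambda$. The strategy is not given the description.*

*Proof.* Give each string $\alpha$ of length at most $\kappa\log n$ the weight $2^{-2|\alpha|-1}$. The weights sum to less than 1. Consider a random process that repeatedly draws a string with these probabilities, decodes it, and appends the result to its list. It stops with the remaining probability, or when the decoder fails.

Let $\pi(\mathbf o)$ be the probability that the list produced begins with $\mathbf o$. Then $\sum_o\pi(\mathbf o\,o)\le\pi(\mathbf o)$. The true outcomes satisfy $\pi(o_1\cdots o_s)\ge2^{-2\lambda}$.

Suppose that $o_1,\dots,o_k$ are known. For $j\le k$, let $\rho_j$ be the probability that the list equals $o_1\cdots o_j$ after some number of draws. Then $\rho_0=1$, and $\rho_j$ is the sum of $\rho_i2^{-2|\alpha|-1}$ over all $i<j$ and all $\alpha$ that decode to $o_{i+1}\cdots o_j$ after $o_1\cdots o_i$. Similarly, $\pi(o_1\cdots o_k\,o)$ is the sum of $\rho_i2^{-2|\alpha|-1}$ over all $i\le k$ and all $\alpha$ whose decoding after $o_1\cdots o_i$ begins with $o_{i+1}\cdots o_k\,o$. There are polynomially many strings, and these numbers have $O(s\log n)$ bits. So they can be computed exactly in polynomial time.

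In the next search, give each option $o$ the weight $\pi(o_1\cdots o_k\,o)$. Choose a weighted median of the remaining options. Two comparisons tell whether the outcome is before it, equal to it, or after it. Unless the outcome is found, the remaining weight falls by at least half. The search therefore uses at most

$$2+2\log\frac{\pi(o_1\cdots o_k)}{\pi(o_1\cdots o_{k+1})}$$

comparisons. The sum over $k$ is at most $2s+4\lambda$. ∎

**Lemma 8** *For a suitable decoder and $\kappa$, every run with $B=0$ has a description of length $O(m\log(2n/m))$.*

*Proof.* We describe each outcome by one nonnegative integer written in binary:

- for a decision, 0 or 1;
- for a search by Lemma 3(c), the difference $\beta(w_{i+1})-\beta(w_i)$;
- for a search by Lemma 3(e), the number of options before $w_{i+1}$;
- for a jump from $F$ to $F|w$, the number of nodes $w'\le w$ of $F$.

The second and third integers are at most one more than the number of nodes that are right of $w_i$ and before $w_{i+1}$. Those nodes are passed to no recursive call. The nodes counted by a jump do not belong to $F_v$.

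Since $B=0$, all input forests are subforests of $t$, and the sets of nodes counted in different rounds and jumps are disjoint. So there are at most $7m$ integers, with sum at most $2n+7m\le9n$. By concavity of the logarithm, the description has length at most $7m\bigl(2+\log(1+9n/(7m))\bigr)$. ∎

**Lemma 9** *For a suitable decoder and $\kappa$, every run with $B=B_*$ has a description of length $O(m\log\sigma)$.*

*Proof.* We have $B\log\sigma\le\log n\le2B\log\sigma$. A term tree with $k$ vertices and labels in $\Sigma$ can be written in $O(k\log\sigma)$ bits. Call a vertex $v$ of the target *small* if $|t_v|\le B$, and *large* otherwise.

The decoder accepts four types of strings, distinguished by two initial bits. Each string has $O(\log n)$ bits.

*Type 1* gives the outcome of one search by its index in the list of options.

*Type 2* describes the whole call at a small vertex $v$. It gives $t_v$, in $O(|t_v|\log\sigma)$ bits. The decoder can then decide membership in $L_x$ and $O_x$ for every vertex $x$ of $t_v$. So it can compute all outcomes of the call, including jumps.

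*Type 3* describes consecutive rounds of *PLACE* that place children $c_{i+1},\dots,c_k$ with $\sum_{l=i+1}^k|t_{c_l}|\le B$. It gives

- the term trees $t_{c_{i+1}},\dots,t_{c_k}$ and the labels of the fixed vertices among these children;
- which of $c_i,\dots,c_{k+1}$ are ports, and which consecutive ones share a variable;
- the node $w_{k+1}$, or a mark saying that $k=d$.

The decoder already knows $w_i$. It computes the lexicographically greatest sequence for $c_{i+1},\dots,c_k$ that satisfies (P1) and (P2) between $w_i$ and $w_{k+1}$. Any such sequence can replace $w_{i+1},\dots,w_k$ in the last placement to give another placement. Hence the greatest one is $w_{i+1},\dots,w_k$, and the outcomes of these rounds follow.

*Type 4* concerns a downward path $v_0,\dots,v_k$, $k\ge1$, with $|t_{v_0}|-|t_{v_k}|\le B$ and no jump at $v_1,\dots,v_{k-1}$. It describes the run from the start of *PLACE* at $v_0$ to the start of the call at $v_k$. Put $F=F_{v_0}$. For $1\le l\le k$, the call at $v_l$ receives $F|y_l$ for a node $y_l$ of $F$. The string gives the node $y_k$, and the term tree $t_{v_0}$ with $v_k$ marked and its proper descendants removed.

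The decoder runs the bottom-up matching procedure of Section 2 on $F$, but takes $\{y_k\}$ as the set of nodes matching $v_k$. For a vertex off the path, it obtains the true set of matching nodes. For $v_l$ with $l\ge1$, induction from $l=k$ shows that it obtains a subset of the true set that contains $y_l$.

Hence, at each of $v_0,\dots,v_{k-1}$, the placements allowed by the computed sets are true placements and include the last one. The decoder thus finds the correct last placements. Every tightness decision at $v_1,\dots,v_{k-1}$ has outcome yes. Calls at vertices off the path are simulated as in type 2.

We now cover the run by such strings. If the root is small, one string of type 2 suffices. So assume $m>B$.

Give each large vertex the *weight* $1+\sum_c|t_c|$, where $c$ ranges over its small children. The weights sum to $m$. A large vertex is *plain* if it has exactly one large child and weight at most $B$. Otherwise it is *special*.

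There are at most $m/B$ large vertices without a large child, since their subtrees are disjoint. There are fewer with two or more large children, and at most $m/B$ of weight greater than $B$. So there are $O(m/B)$ special vertices. Each maximal path of plain vertices ends just above a special vertex, so there are $O(m/B)$ such paths. A large child of a special vertex is either special or the first vertex of such a path, so there are $O(m/B)$ of these children too.

A sequence of weights, each at most $B$ and with sum $W$, can be cut greedily into at most $1+2W/B$ intervals of weight at most $B$. Cut the paths of plain vertices in this way. By Lemma 5, each interval contains at most one vertex with a jump. Cut once more just above that vertex. This leaves $O(m/B)$ intervals, and in each of them only the first vertex can have a jump.

For an interval $v_0,\dots,v_{k-1}$, let $v_k$ be the large child of $v_{k-1}$. We use at most two strings of type 1 for the searches before *PLACE* at $v_0$, followed by one string of type 4.

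At a special vertex, we use type 1 for the searches before *PLACE*, for the rounds that place large children, and for the decision that ends the loop. We cut each maximal sequence of consecutive small children greedily into groups of total size at most $B$, and use type 3 for each group. Over all special vertices this takes $O(m/B)$ strings.

The parts of the run not yet covered are whole calls at small vertices with disjoint subtrees. We describe them by type 2. The total length is

$$O(m/B)\cdot O(\log n)+O(m\log\sigma)=O(m\log\sigma).\qquad∎$$

```
Algorithm LEARN;
Given: a membership oracle for t_* and a positive example t;
Output: a term tree with language L_*;
begin
  run VISIT_B(root, t) for B = 0 and for B = B_*, alternating their
    membership queries and choosing comparisons by Lemma 7;
  stop both runs when one of them ends;
  group the ports found by that run as in Lemma 6;
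  output the resulting term tree;
end
```

Figure 3: Algorithm *LEARN*. The two runs use the decoders of Lemmas 8 and 9.

**Theorem 1** *Let $|\Lambda|\ge2$. Algorithm LEARN in Fig. 3 exactly identifies every $t_*\in\mathcal{OTT}_\Lambda$ from one positive example $t$. It is deterministic, runs in polynomial time, and asks*

$$O\bigl(m\log\min\{\sigma,\,2n/m\}\bigr)$$

*membership queries and no other queries. Here $m=|t_*|$, $n=|t|$, and $\sigma$ is the larger of 2 and the number of labels in $t$. In particular, it asks $O(n)$ queries for every $\Lambda$, and $O(m)$ queries for every fixed finite $\Lambda$.*

*Proof.* By Section 4, either run supplies the input required by Lemma 6. Each run has at most $7m$ searches, and a comparison costs at most two queries. By Lemmas 7–9, both runs take polynomial time, and they use $O(m\log(2n/m))$ and $O(m\log\sigma)$ queries respectively. Alternating them costs at most twice the smaller number, plus one. Lemma 6 adds at most $m$ queries. The last assertion follows from $m\log(2n/m)\le2n$ and $\sigma\le|\Lambda|$. ∎

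The bound is attained already by term trees of height one.

**Theorem 2** *Let $m,n,\sigma$ be integers with $4\le m\le n$ and $2\le\sigma\le|\Lambda|$. There is a ground term tree $t$ of size $n$ with at most $\sigma$ labels that has the following property. Every deterministic algorithm that exactly identifies $\mathcal{OTT}_\Lambda$ from membership queries and one positive example asks, when given $t$, $\Omega(m\log\min\{\sigma,2n/m\})$ queries for some target of size $m$ whose language contains $t$.*

*Proof.* Write a term tree of height one as a word over labels $a_1,\dots,a_\sigma$ and a symbol $x$, where each $x$ stands for a separate variable with one child port. For a word of length $m-1$, the members of size $m$ of its language arise by replacing each $x$ by a label. So distinct words of this length have distinct languages.

On a fixed example, an algorithm has at most $2^q$ outputs that are reached within $q$ queries. It is therefore enough to count words of length $m-1$ that share a positive example.

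First, $t=a_1^{n-1}$ is a positive example of every word in $\{a_1,x\}^{m-1}$ that contains an $x$. There are at least $2^{m-2}$ such words, so this example requires $m-2$ queries.

Next put $r=\min\{\sigma,\lfloor n/m\rfloor\}$ and $k=\lfloor(m-2)/2\rfloor$, and suppose that $r\ge2$. Let $t$ consist of $k$ copies of the word $a_1a_1a_2\cdots a_r$, padded with $a_1$ to length $n-1$. There are at least two padding letters, because $k(r+1)+2\le(m-2)r+2\le n-2$. This is a positive example of all $r^k$ words

$$x\,a_{i_1}\,x\,a_{i_2}\cdots x\,a_{i_k}\,x\qquad(1\le i_1,\dots,i_k\le r),$$

where one more $x$ is appended if $m$ is odd. So it requires $k\log r$ queries.

The better example requires $\max\{m-2,\,k\log r\}=\Omega(m\log(4r))$ queries, and this also holds when $r=1$. Finally, $4r\ge\min\{\sigma,2n/m\}$. ∎

## 6 Conclusions

For $|\Lambda|\ge2$, learning $\mathcal{OTT}_\Lambda$ from one positive example takes $\Theta(m\log\min\{\sigma,2n/m\})$ membership queries in the worst case, and a deterministic polynomial time algorithm attains this bound. Restricted subset queries are unnecessary. Over a fixed finite alphabet, the number of queries is linear in the size of the target alone.

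We have not optimized the running time, and the queries of Lemma 4(3), though of polynomial size, can be larger than the example. We leave open whether the same bound can be reached in polynomial time with queries of size $O(n)$. Our tests use two labels, so the case $|\Lambda|=1$ is also not covered.
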